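# The Arithmetic of Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds for search-based model counters are usually proved by reading the trace of the search as a circuit for the input formula. This reading fails once the cache identifies inequivalent subproblems, as symmetric caching does. We study the numbers in the trace instead. We allow the search to skip every subproblem whose model count has no new prime factor. This covers decomposition and every correct caching rule that obtains a count by multiplying and dividing earlier counts.

We prove that for every connected graph $G$ with $m\ge1$ edges and treewidth $k$, there is a 2-CNF formula on which every such search branches at least $2^k/6$ times. The formula comes from a randomized construction, and its primal graph is a subdivision of $G$ with $n=O(m^5\log^4 2m)$ vertices. Ordinary component caching needs at most $n2^k$ branchings, so the bound is tight up to a factor $O(n)$ for every $G$. For graphs of bounded degree, a $2^{\Omega(k)}$ bound also holds when the search may branch on clauses by inclusion–exclusion. By contrast, $O(n^3)$ branchings suffice in this model for every fixed language on the tractable side of the dichotomy for counting constraint satisfaction.

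## 1. Introduction

Exhaustive DPLL counts the models of a formula by branching on a variable and adding the counts of the two branches. Two techniques keep the search small. Decomposition multiplies the counts of independent components, and caching avoids solving a subproblem twice. Together they give a running time that is exponential only in the treewidth of the formula (Darwiche, 2001; Bacchus, Dalmao, & Pitassi, 2003).

Huang and Darwiche (2007) showed that the trace of such a search is a decision-DNNF circuit equivalent to the input. A lower bound on circuit size is therefore a lower bound on the search. They accordingly treated the quality of the cache as a matter of efficiency, which leaves the language of the search unchanged.

This is correct for a cache that identifies equivalent formulas. A model counter needs much less. The formulas $x_1\vee x_2$ and $\neg x_3\vee x_4$ are inequivalent, but a counter that has solved one need not solve the other. Symmetric caching exploits renamings of this kind (Kitching & Bacchus, 2007; van Bremen et al., 2021). A cleverer rule might notice that $(x_1\to x_2)\wedge(x_2\to x_3)$ has as many models as two unconstrained variables, or that one count is a product or quotient of others. With such rules the trace is no longer a circuit for the input, and it can be exponentially smaller than every DNNF circuit for the input.

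How much can a better cache achieve? We answer this question in the worst case over the subdivisions of any given graph. We treat all the rules above at once by declaring a subproblem *free* when each prime factor of its count is small or has been seen before. The search pays only for branching, and it may choose its variables with unlimited foresight. We obtain three results.

First, treewidth is the exact exponent of this search. Every connected graph of treewidth $k$ has a subdivision of polynomial size $n$ that carries a 2-CNF formula requiring $2^k/6$ branchings (Theorem 2). Ordinary caching uses at most $n2^k$. No rule of this kind can therefore improve even the base of the exponential.

Second, branching with subtraction does not remove the dependence on treewidth. If the graph has bounded degree, the same formulas require $2^{\Omega(k)}$ branchings even when the search may also branch on a clause by inclusion–exclusion (Theorem 3).

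Third, the model is powerful. It needs only $O(n^3)$ branchings for every fixed constraint language on the tractable side of the counting dichotomy (Theorem 4). This includes systems of parity constraints that have no small DNNF circuits.

The main difficulty is that a hard subproblem might have the same count as an easy one, or as a product of easy ones, by accident. We construct formulas in which the count of every large connected subproblem has a *signature prime*. Any other connected subproblem whose count is divisible by that prime is almost identical to it (Theorem 1). The construction uses continued fractions, and its analysis uses two sieve estimates.

Section 2 defines counting traces, and Section 3 constructs the formulas. Section 4 states the lower bounds. Section 5 discusses the power and limitations of the model, Section 6 relates the results to previous work, and Section 7 concludes. The proofs are in the appendix.

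## 2. Counting Traces

### 2.1 The Trace as a Sequence of Counts

Let $\Delta$ be a CNF formula over $n\ge2$ variables. A *subproblem* is a pair $P=(\Sigma,\alpha)$, where $\Sigma$ is a subset of the clauses of $\Delta$ and $\alpha$ is a partial assignment. Its *count* $\#P$ is the number of assignments to all $n$ variables that extend $\alpha$ and satisfy $\Sigma$.

**Definition 1.** *A **counting trace** for $\Delta$ is a sequence of subproblems that ends with $(\Delta,\emptyset)$. Each entry $(\Sigma,\alpha)$ is justified in one of two ways.*

- *It is **free**: its count is zero, or each prime factor of its count is at most $n$ or divides the nonzero count of an earlier entry.*
- *It is a **split** on a variable $z$ not assigned by $\alpha$: both $(\Sigma,\alpha\cup\{z=0\})$ and $(\Sigma,\alpha\cup\{z=1\})$ occur earlier.*

*The **cost** of the trace is its number of splits.*

### 2.2 The Algorithms Covered

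Take a run of exhaustive DPLL and list its calls in the order in which they return. Counting over all $n$ variables changes the returned numbers only by powers of two. A call that branches is a split. A call that decomposes is free, because its count is the product of the counts of its components.

A cache hit is also free whenever the cache is *multiplicative*. By this we mean that it returns the correct count as a product of rational powers of earlier nonzero counts and of integers up to $n$. This includes syntactic caching, caching up to logical equivalence or symmetry, and an oracle for equality of counts. Unsatisfiable subproblems are free as well, so the search may use a SAT oracle for pruning. It may even solve subproblems that it would never reach, merely to learn their primes.

The *primal graph* of $\Delta$ joins two variables if they share a clause. Suppose it has treewidth $k$. Search with decomposition along a suitable elimination tree meets each variable in at most $2^k$ contexts. Ordinary caching thus gives a trace of cost at most
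$$n2^k. \tag{1}$$

## 3. Implication Formulas and Their Counts

### 3.1 Pieces and Paths

A directed graph defines a 2-CNF formula, with a variable for each vertex and the clause $x\to x'$ for each arc. A *piece* is a nonempty subgraph that is connected when directions are ignored. We write $Z(C)$ for the number of models of a piece $C$ over its own variables. The two constant assignments are always models.

In a subproblem $(\Sigma,\alpha)$, unit propagation carries the value 1 forward and the value 0 backward along the arcs of $\Sigma$. If the two values meet, the count is zero. Otherwise, call the variables that receive no value *open*. Every clause of $\Sigma$ containing a variable that is not open is then satisfied. Hence $\#P=\prod_C Z(C)$, where $C$ ranges over the components formed by the open variables and the arcs of $\Sigma$ between them. These are the *pieces of $P$*.

Read a path from one end. Write $L$ for a forward arc and $R$ for a backward arc, where
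$$L=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad R=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$
Rows and columns are indexed by 0 and 1. Entry $(a,b)$ of the product of this word counts the models of the path whose end values are $a$ and $b$.

### 3.2 Folds

Let $r,s$ be coprime positive integers. The subtractive Euclidean algorithm gives a unique word $W$ with $W(1,1)^T=(r,s)^T$. Its transpose is also a word. The *fold* with parameters $(r,s)$ is the path $WL^2W^T$.

Put $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Then $L^2=(1,1)^T(1,1)+J$, and $WJW^T=J$ because $\det W=1$. The matrix of the fold is therefore
$$M(r,s)=\begin{pmatrix}r^2&rs+1\\ rs-1&s^2\end{pmatrix}. \tag{2}$$
Folding makes all four entries polynomials in the parameters.

Given an integer $H$, call $(r,s)\in\{1,\dots,H\}^2$ *admissible* if $r,s$ are coprime and $W$ has length at most $16(1+\ln 2H)^2$. At least a quarter of all pairs are admissible (Lemma 1). A short path can thus carry a large random number.

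### 3.3 The Formulas

Let $G$ be a connected simple graph with $m\ge1$ edges. Fix a sufficiently large absolute constant $c$, and put
$$y=(2m)^{cm},\qquad H=\lceil y^{110\ln y}\rceil .$$
A *block* consists of two consecutive folds. Replace each edge of $G$ by a path, called a *link*, consisting of

1. five blocks,
2. the *zigzag* $(LR)^{6m+1}$, and
3. five more blocks.

Choose the parameters of all $20m$ folds independently and uniformly from the admissible pairs. The resulting formula $\Delta_G$ has $n=O(m^5\log^4 2m)$ variables, and it can be sampled in expected polynomial time. Its primal graph is a subdivision of $G$ and has the same treewidth. For large $c$ we have $y\ge\max(n,100)$. We call the original vertices of $G$ *hubs*.

## 4. The Arithmetic of Search

### 4.1 Signature Primes

Let $C$ be a piece that contains a hub $u$. A link at $u$ is *intact* if it lies entirely in $C$. Otherwise its longest initial segment from $u$ inside $C$ is a *stub*, possibly of length zero.

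The next arc of the link is the *terminal arc* of the stub, and the far end of this arc is its *guard*. The *sign* of the stub is 1 if the terminal arc points toward the guard, and 0 otherwise. Thus the sign is the value of the guard that satisfies the terminal clause.

A stub is *short* if its terminal arc lies in one of the five blocks nearest $u$, and *long* otherwise. A piece is *large* if it has an intact link or a long stub.

The *ratio* of a tree-shaped piece at a variable $x$ is $n_1/n_0$, where $n_b$ counts its models with $x=b$. The ratio of a stub is taken at its hub.

**Definition 2.** *Two large pieces are **twins** if they have the same hubs, the same intact links, the same long stubs, and, at each hub, the same product of the ratios of their short stubs.*

**Theorem 1.** *With probability at least $1/2$, the formula $\Delta_G$ has the following property. For every large piece $C$ there is a prime $p(C)>n$ that divides $Z(C)$, such that every piece $C'$ with $p(C)\mid Z(C')$ is a twin of $C$.*

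We then say that $\Delta_G$ *has signature primes*. In such a formula, the count of a large piece cannot be obtained multiplicatively until the search has split one of its twins.

Paths are essential to the construction. A link holds many random bits, but a piece meets it in one of only polynomially many ways. The randomness can therefore be made large enough to cover all pairs of pieces.

### 4.2 Branching on Variables

**Theorem 2.** *Let $G$ be a connected graph with at least one edge and with treewidth $k$. If $\Delta_G$ has signature primes, then every counting trace for $\Delta_G$ has cost at least $2^k/6$.*

By (1), the least cost of a trace for such a formula lies between $2^k/6$ and $n2^k$.

To prove the theorem, we assign a random bit to every hub and descend through the trace. We answer each split with the bit of a nearby hub. When the trace uses its cache, we move to a twin. The stubs of the current piece retain the bits of a separator of $G$, and passing to a twin preserves them. Treewidth forces this separator to grow to at least $k-1$ hubs.

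### 4.3 Branching by Inclusion–Exclusion

A counter can also drop a clause and subtract the assignments that violate it. Let $(\Sigma,\alpha)$ have nonzero count, let $x\to x'$ be a clause of $\Sigma$ whose variables are both open, and let $\Sigma'$ be $\Sigma$ without that clause. Then
$$\#(\Sigma,\alpha)=\#(\Sigma',\alpha)-\#(\Sigma',\alpha\cup\{x=1,x'=0\}).$$
An *extended trace* may justify the subproblem on the left by listing the two on the right earlier. Such a *clause split* also costs one.

**Theorem 3.** *For every $d$ there is a constant $c_d>0$ with the following property. Let $G$ be a connected graph with at least one edge, maximum degree at most $d$, and treewidth $k$. If $\Delta_G$ has signature primes, then every extended trace for $\Delta_G$ has cost at least $2^{c_d(k-d)}$.*

The two branches of a clause split need not move a ratio in opposite directions, so the previous argument does not apply. The proof counts dimensions instead.

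## 5. Power and Limitations of Multiplicative Caching

Circuit lower bounds do not imply Theorem 2. Satisfiable Tseitin formulas on bounded-degree expanders require exponential DNNF size (de Colnet & Mengel, 2021). Their counts are powers of two, so they have traces of cost zero.

This example belongs to a much larger family. A *constraint language* $\Gamma$ is a finite set of relations over a finite domain $D$. Counting solutions is polynomial if $\Gamma$ is *strongly balanced*, and #P-complete otherwise (Bulatov, 2013; Dyer & Richerby, 2013).

We need the following consequence of strong balance. Divide the variables of an instance into three groups. Form the matrix, indexed by assignments to the first two groups, that counts the extensions to a solution. Apart from zero rows and columns, this matrix is block diagonal with blocks of rank one, up to permutations. Definition 1 extends to these problems, with $|D|$ branches in a split.

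**Theorem 4.** *Fix a strongly balanced language $\Gamma$. Every instance over $\Gamma$ with $n$ variables has a counting trace of cost $O(n^3)$. The trace can follow any prescribed variable order.*

On the structural side, however, multiplicative caching moves no boundary.

**Corollary 1.** *(a) Let $\mathcal G$ be a class of connected graphs closed under subdivision. The CNF formulas with primal graph in $\mathcal G$ have counting traces of polynomial cost if and only if the $n$-vertex graphs in $\mathcal G$ have treewidth $O(\log n)$.*

*(b) For no $\varepsilon>0$ do all 2-CNF formulas of treewidth $k$ have counting traces of cost $(2-\varepsilon)^k n^{O(1)}$. This holds even for planar primal graphs of maximum degree three.*

Indeed, (1) gives the upper bound in (a). Conversely, polynomial cost on $\Delta_G$ implies $2^k\le m^{O(1)}$. For (b), take $G$ to be a wall, for which $m=O(k^2)$.

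The lower bounds have three limitations. They do not cover algorithms that introduce new variables, search on a rewritten formula, or use additive identities other than the two branching rules. They concern subdivisions of $G$, and we make no claim about formulas whose primal graph is $G$ itself. Finally, the subdivision has a polynomial cost: for cubic expanders, Theorem 2 gives $2^{n^{1/5-o(1)}}$ in terms of the number of variables.

## 6. Relation to Previous Work

Beame, Li, Roy, and Suciu (2013) used the traces of Huang and Darwiche (2007) to prove exponential lower bounds for model counters. Amarilli, Capelli, Monet, and Senellart (2020) proved a DNNF lower bound exponential in treewidth for monotone CNF formulas of bounded arity and degree. Their result needs no subdivision, but it applies to traces that represent the input function. Lokshtanov, Marx, and Saurabh (2018) excluded time $(2-\varepsilon)^k n^{O(1)}$ for maximum independent set, for all algorithms, under the Strong Exponential Time Hypothesis. Corollary 1 is unconditional and concerns a restricted class of algorithms.

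Symmetric caching was studied by Kitching and Bacchus (2007) and van Bremen et al. (2021), and it appears in the recent incremental counter of Bartal, Fried, and Lagniez (2026). Bart, Koriche, Lagniez, and Marquis (2014) introduced a corresponding compilation language. Urquhart (1999) proved lower bounds for resolution with a symmetry rule. Breaking the symmetries of a formula would not suffice for our purpose, because equal counts need not come from a symmetry.

Several tools are borrowed:

- Distinguishing functions by evaluation at random numbers goes back, in this area, to Blum, Chandra, and Wegman (1980).
- The connection between oriented paths and continued fractions is known (Morier-Genoud & Ovsienko, 2020), and (2) is a form of the folding identity (van der Poorten & Shallit, 1992).
- Lemma 1 follows Yao and Knuth (1975), and Lemma 3 uses the method of Rankin (1938).
- Lemma 4 is a version of the geometric sieve of Ekedahl (1991) and Poonen (2003), with explicit dependence on the coefficients.
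- The descents use the havens of Seymour and Thomas (1993).
- The factorization behind Theorem 4 is that of Cai, Chen, and Lu (2016).

The contributions here are the model, the signature primes, and the lower bounds derived from them.

## 7. Conclusion

A counter whose cache compares numbers need not produce a circuit, but it still leaves a trace that can be analyzed through prime factors. On a suitable subdivision of every graph, this trace is as costly as ordinary search with decomposition and caching, up to a factor linear in the number of variables. It remains open whether the same holds for uniformly random orientations, and whether a lower bound survives arbitrary linear identities among a few counts.

## Appendix A

### Four Lemmas

**Lemma 1.** *At least $H^2/4$ pairs are admissible.*

*Proof.* At least $H^2/2$ pairs are coprime, since $\sum_p p^{-2}<1/2$. Consider a factorization $W=W'W''$ of the word of such a pair. Put $(a,b)=(1,1)W'$ and $(a',b')^T=W''(1,1)^T$. These four positive integers determine both words, and $aa'+bb'=r+s\le2H$.

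At most $2H(1+\ln 2H)$ pairs of positive integers have product at most $2H$. The total length of all the words is therefore at most $4H^2(1+\ln2H)^2$. Hence at most $H^2/4$ of them are too long. □

**Lemma 2.** *A stub of sign 1 has a strictly larger ratio than every longer initial segment of its link. A stub of sign 0 has a strictly smaller ratio.*

*Proof.* The matrices $L$ and $R$ act on ratios by the increasing maps
$$t\mapsto t/(1+t)\qquad\text{and}\qquad t\mapsto 1+t. \tag{3}$$
Let $\varphi$ be the composition of these maps along the link, up to and including the terminal arc. A longer segment has ratio $\varphi(t)$ with $0<t<\infty$. A single variable has ratio 1, which is the image of $\infty$ under $L$ and of $0$ under $R$. So the stub has ratio $\varphi(\infty)$ if its sign is 1, and $\varphi(0)$ otherwise. □

An integer is *smooth* if it has no prime factor above $y$.

**Lemma 3.** *Let $f$ be an integer polynomial of degree two whose coefficients have no common prime factor. For uniform $r\in\{1,\dots,H\}$, the probability that $f(r)$ is zero or smooth is at most $1/y$.*

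*Proof.* Let $\delta(q)$ be the fraction of residues modulo $q$ that are roots of $f$. This function is multiplicative. Suppose three roots modulo $p^j$ were pairwise incongruent modulo $p^{\lceil j/2\rceil}$. Lagrange interpolation at these roots would show that $p$ divides every coefficient of $f$. Hence $\delta(p^j)\le2p^{-\lceil j/2\rceil}$.

Factoring $f$ over $\mathbb C$ shows that $|f(r)|<H/y$ for at most $6\sqrt{H/y}$ integers $r$. Every other smooth value has a smooth divisor $q$ with $H/y\le q\le H$. A given such $q$ divides $f(r)$ with probability at most $2\delta(q)$.

Put $\theta=1/\ln y\le1/4$. For $p\le y$ we have
$$\sum_{j\ge1}p^{j\theta}\delta(p^j)\le 4\sum_{i\ge1}p^{(2\theta-1)i}\le \frac{102}{p}.$$
Consequently,
$$\sum_{q\ge H/y,\ q\text{ smooth}}\delta(q)\le (H/y)^{-\theta}\prod_{p\le y}\Big(1+\frac{102}p\Big)\le e\,y^{-110}y^{102}.$$
The total probability is at most $6/\sqrt{Hy}+2ey^{-8}\le1/y$. □

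**Lemma 4.** *Let $F,F'\in\mathbb Z[x_1,\dots,x_t]$ be nonzero and have no common nonconstant factor. Suppose each has degree at most two in every variable, and has coefficients whose absolute values sum to at most $2^h$. Choose $x$ uniformly from $\{1,\dots,H\}^t$. The probability that some prime $p>y$ divides both $F(x)$ and $F'(x)$, but not every coefficient of $F$, is $O(t(h+t\log H)/y)$.*

*Proof.* Let $\mathcal F_i\subset\mathbb Z[x_1,\dots,x_i]$ consist of the coefficients of $F$ and $F'$, viewed as polynomials in $x_{i+1},\dots,x_t$.

Fix $i\ge1$. By Gauss's lemma, the members of $\mathcal F_i$ have no common root as polynomials in $x_i$ over $\mathbb Q(x_1,\dots,x_{i-1})$. Their span over this field is generated by three members $f_1\ne0,f_2,f_3$, with repetition allowed. Since $f_1$ has at most two roots, some $g=f_2+\lambda f_3$ with $\lambda\in\{0,1,2\}$ shares no root with it.

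Let $E_i$ be the resultant of $f_1$ and $g$ in $x_i$. If one of them is nonzero and free of $x_i$, take that polynomial instead. Then $E_i\in\mathbb Z[x_1,\dots,x_{i-1}]$ is nonzero and lies in the ideal generated by $\mathcal F_i$. It has degree at most eight in each variable, and its values have $O(h+t\log H)$ bits.

Given a prime $p$ as in the statement, take the least $i$ for which all members of $\mathcal F_i$ vanish at $x$ modulo $p$. Then $1\le i\le t$, and $p$ divides $E_i(x)$. The probability that $E_i(x)=0$ is at most $8t/H$.

Otherwise, fixing $x_1,\dots,x_{i-1}$ leaves $O(h+t\log H)$ candidates for $p$. By the minimality of $i$, some member of $\mathcal F_i$ is then a nonzero polynomial in $x_i$ modulo $p$. It vanishes with probability at most $2(1/p+1/H)\le4/y$. Sum over the candidates and over $i$. □

### Proof of Theorem 1

A *boundary arc* of a piece is an arc outside the piece with an end inside it. A piece has at most two boundary arcs on each link. It is determined by these arcs and its hubs.

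Its *description* lists its hubs and, for each boundary arc, the block or zigzag containing the arc and its position there. Block lengths are polynomial in $cm$. All descriptions therefore belong to a list of size $(cm)^{O(m)}$ that does not depend on the random choices.

**Part I: Counts as polynomials.** Fix two descriptions. *Mark* the blocks they mention, and fix the parameters of these blocks. Suppose the descriptions then denote pieces $C$ and $C'$, with $C$ large.

At most four blocks are marked on each link, so there is an unmarked block among the five at each end. Each unmarked block is contained in $C$ or is vertex-disjoint from it, and likewise for $C'$. Since $C$ is large, it contains an unmarked block.

Delete the arcs and inner vertices of all unmarked blocks, and call the remaining components *cells*. A cell is a path, or a hub with paths attached, which we call *legs*. The legs lie within the four nearest blocks, so a stub that ends in the cell of its hub is short.

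The components of $C$ within the cells are its *fragments*. The ends of the unmarked blocks in $C$ are its *ports*, counted once for each block they belong to. Every fragment is a tree and contains a port.

Give each unmarked block $B$ a matrix $S_B$ of four indeterminates. For each model of the fragments, multiply the entries of the $S_B$ selected by the values at the ports. Let $\Phi$ be the sum of these products. It is a nonzero multilinear form in the matrices of the unmarked blocks of $C$. Its coefficient array is the tensor product of the arrays of the fragments, where the array of a fragment counts its models for each assignment to its ports.

Substituting $S_B=M(r_B,s_B)M(r'_B,s'_B)$ turns $\Phi$ into a polynomial $F$. Its value at the chosen parameters is $Z(C)$. It has at most $40m$ variables, degree at most two in each, and coefficient sum $2^{O(n)}$ in absolute value.

Define $\Phi'$ and $F'$ from $C'$ in the same way. If $C'$ contains no unmarked block, both are the constant $Z(C')$.

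**Part II: If $\Phi$ and $\Phi'$ are proportional, then $C$ and $C'$ are twins.** The two pieces contain the same unmarked blocks. Summing the coefficient array over all ports but one shows that, at every port, the fragments of $C$ and $C'$ have the same ratio.

Walk from a port into its cell, stopping at a hub or at the end of the cell. At each vertex consider the ratio of the part of the fragment that lies ahead. By (3), this ratio equals 1 exactly when the next arc is absent. If the arc is present, (3) determines the ratio at the next vertex. So $C$ and $C'$ extend equally far along each walk.

Every fragment contains a port, so the two pieces have the same hubs. They can differ only in stubs that end in the cell of their hub. When a walk reaches a hub, the ratio there is the product of the ratios along the other legs. Legs contained in the pieces contribute equally to both. Hence the stubs that end in the cell have the same product of ratios in $C$ and $C'$. These stubs are short, so the pieces are twins for all values of the unmarked parameters.

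**Part III: Otherwise $F$ and $F'$ have no common nonconstant factor.** We first show that $\Phi$ is irreducible over $\mathbb C$. A factorization of a multilinear form partitions its matrices into two nonempty sets. As $C$ is connected, some fragment has a port from each set.

Summing over all other ports would then give a $2\times2$ matrix of rank at most one. But this matrix is a positive multiple of the joint counts of two variables in a tree. It is thus a product of copies of $L$, $R$ and positive diagonal matrices, and is nonsingular. So $\Phi$ is irreducible. Likewise $\Phi'$ is irreducible or constant, and the two forms are coprime.

Next consider the map $(r,s,r',s')\mapsto M(r,s)M(r',s')$ from $\mathbb C^4$ to $\mathrm{SL}_2(\mathbb C)$. In the fiber over a matrix $g$, the pair $(r,s)$ determines $(r',s')$ up to sign. Moreover, the off-diagonal entries of $M(r,s)^{-1}g$ must differ by 2, which means
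$$g_{01}s^2-g_{10}r^2+(g_{00}-g_{11})rs-g_{00}-g_{11}=2.$$
This is an identity in $r,s$ only for $g=-I$. So the fiber over $-I$ has dimension at most two, and all other fibers have dimension at most one.

Let there be $q$ unmarked blocks. Suppose $F$ and $F'$ both vanish on an irreducible hypersurface in $\mathbb C^{4q}$. The points at which some block equals $-I$ have codimension at least two. Away from these points, the fibers of the substitution have dimension at most $q$. The image of the hypersurface in $\mathrm{SL}_2(\mathbb C)^q$ therefore has dimension at least $3q-1$.

Scaling the $q$ matrices independently gives a set of dimension at least $4q-1$. Both $\Phi$ and $\Phi'$ vanish on this set, which contradicts their coprimality.

**Part IV: Primes dividing all coefficients.** Let $Q(C)$ be the product, over the short stubs of $C$, of the number of models of the stub with its hub set to 0. Then $Q(C)\le2^n$. We claim that $F$ is nonzero modulo every odd prime $p\nmid Q(C)$.

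Take as the center of a fragment its hub if it has one, and otherwise one of its ports. Its array has the form
$$\sum_{a\in\{0,1\}} w_a\bigotimes_{\text{ports }x}T_x(a,\cdot),$$
where $T_x\in\mathrm{SL}_2(\mathbb Z)$ is the matrix of the path from the center to $x$.

If the center is a hub, then $w_0$ divides $Q(C)$. Otherwise $(w_0,w_1)^T=W(1,1)^T$ for a possibly empty word $W$, so $w_0,w_1$ are coprime. In both cases $w$ is nonzero modulo $p$. The $T_x$ are invertible, so the array is nonzero modulo $p$, and hence so is $\Phi$.

The matrices $M(r,s)$ with $r,s\in\{0,1\}$ span all $2\times2$ matrices modulo $p$. So do their products with $M(0,0)$. The claim follows by multilinearity.

**Part V: The union bound.** Fix a description of a large piece $C$. Choose a fold in an intact link or a long stub of $C$, in a block that the description does not mention. Fix all parameters except the first parameter $r$ of this fold.

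Then $Q(C)$ does not depend on $r$. Also $Z(C)$ is a quadratic in $r$, and the all-zero model makes its leading coefficient positive. Let $f$ be this quadratic divided by the greatest common divisor of its coefficients.

For uniform $r$, Lemma 3 gives $f(r)$ a prime factor above $y$, except with probability $1/y$. The probability that a prime above $y$ divides both $f(r)$ and $Q(C)$ is at most $4n/y$. By Lemma 1, conditioning the fold to be admissible multiplies probabilities by at most four. So, except with probability $(cm)^{O(1)}/y$, there is a prime $p(C)>y$ that divides $Z(C)$ and does not divide $Q(C)$.

Now fix two descriptions as in Part I. By Parts II–IV and Lemma 4, the following event has probability at most $4^{20m}(cm)^{O(1)}/y$: the pieces are not twins, and some prime $p>y$ with $p\nmid Q(C)$ divides both counts. The factor $4^{20m}$ accounts for admissibility.

Summing over descriptions and pairs of descriptions, the failure probability is at most $(cm)^{O(m)}/(2m)^{cm}$. The implied constant is absolute, so this is below $1/2$ for large $c$. □

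### Passing Through the Cache

**Lemma 5.** *Let $\Delta_G$ have signature primes, and consider a trace or an extended trace. Suppose an entry with nonzero count has a large piece $C$. Then this entry or an earlier one is a split with nonzero count, whose variable or clause lies in a piece that is a twin of $C$.*

*Proof.* Take the first entry whose count is nonzero and divisible by $p(C)$. Since $p(C)>n$, this entry is not free, so it is a split. One of its pieces $C'$ has $p(C)\mid Z(C')$, and is therefore a twin of $C$. If the variable or clause of the split lay outside $C'$, one of the branches would have nonzero count and would still have $C'$ as a piece. That branch occurs earlier, a contradiction. □

We say that such a piece $C'$ *is split*. Each split of the trace splits at most one piece.

We also use the theorem of Seymour and Thomas (1993) that a graph of treewidth $k$ has a *haven* of order $k+1$. This is a map $\beta$ that assigns a component of $G-X$ to each vertex set $X$ with $|X|\le k$. It satisfies $\beta(Y)\subseteq\beta(X)$ whenever $X\subseteq Y$. Fix such a map.

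### Proof of Theorem 2

**Part I: Owners and agreement.** On each link choose a *switch*, independently and uniformly, among the $12m$ arcs of the zigzag other than its first and last. Deleting the switches leaves one region around each hub. The hub *owns* the variables of its region. Also choose an independent uniform bit $\eta(u)$ for each hub $u$.

For a large piece $C$, let $X(C)$ be the set of owners of the guards of its stubs. The guard of a short stub at $u$ is owned by $u$ and is not an end of a switch.

If $u\in C$, and $uv$ is an edge of $G$ with $u,v\notin X(C)$, then its link is intact. So each component of $G-X(C)$ either has no hub in $C$, or has all its hubs and links in $C$.

For a stub at $u$, let $\rho$ be its ratio, and let $\xi$ be the ratio at $u$ of the whole link. We say that $C$ *agrees* with the random choices if the following conditions hold.

1. At each hub $u$ that has a short stub, the product of $\rho/\xi$ over its short stubs is greater than 1 if $\eta(u)=1$, and less than 1 if $\eta(u)=0$.
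2. For each long stub whose guard is not an end of a switch, the sign equals the bit of the owner of the guard.

Twins have the same set $X$, and one agrees exactly when the other does.

**Part II: The descent.** We show that for all choices of switches and bits, some large piece $K$ is split, agrees, and has $|X(K)|\ge k-1$.

We maintain an entry with nonzero count and a large piece $C$ of that entry. The piece agrees, satisfies $|X(C)|\le k$, and contains the hubs of $\beta(X(C))$. We begin with the last entry and the whole graph.

By Lemma 5 we may pass to a twin, in the same or an earlier entry, and assume that $C$ is split on a variable $z$. If $|X(C)|\ge k-1$ we are done. Otherwise let $b$ be the bit of the owner of $z$, and move to the branch $z=b$. Its count is nonzero. Let $A$ be the set of variables of $C$ that now receive the value $b$.

One end of a switch has only outgoing arcs, and the other has only incoming arcs. So propagation crosses a switch only if $z$ is one of its ends, and it then stops at the other end. Apart from this one possible variable, all of $A$ has the same owner as $z$.

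Let $Y$ consist of $X(C)$ and the owners of the variables in $A$. Then $|Y|\le k$. The hubs and links of $\beta(Y)$ lie in $C$ and avoid $A$, so they lie in one piece $C_1$ of the branch. A hub of $\beta(Y)$ keeps its whole region, so $C_1$ is large.

Every stub of $C_1$ is a stub of $C$, or is a new stub whose guard lies in $A$. Hence $X(C_1)\subseteq Y$ and $\beta(X(C_1))\supseteq\beta(Y)$. By Part I, $C_1$ contains all hubs of $\beta(X(C_1))$.

A new stub has sign $b$, because its guard has value $b$ while its last variable remains open. This gives condition 2.

If a new stub at $u$ is short, then $u$ owns $z$, so $b=\eta(u)$. The stub either replaces a longer short stub or adds a factor $\rho/\xi$ to the product at $u$. In both cases Lemma 2 shows that the product strictly increases if $b=1$, and strictly decreases if $b=0$. This gives condition 1.

So $C_1$ satisfies the invariant, and it belongs to an earlier entry. The descent must therefore end with a piece $K$ as required.

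**Part III: Counting.** Fix a large piece $K$. Let $j$ be the number of links on which a guard of $K$ is an end of the switch. Once the switches are fixed, agreement prescribes the bits of at least $|X(K)|-2j$ hubs.

A link has at most two guards, and each touches at most two candidate switches. So each link contributes to $j$ with probability at most $1/(3m)$, independently of the others. It follows that
$$\Pr\big[K\text{ agrees and }|X(K)|\ge k-1\big]\le 2^{1-k}\,\mathbb E[4^j]\le2^{1-k}(1+1/m)^m\le e\,2^{1-k}.$$
By Part II, these events cover the probability space as $K$ ranges over the large pieces that are split. There are thus at least $2^k/(2e)>2^k/6$ splits. □

### Proof of Theorem 3

**Part I: Subspaces.** Let $S$ be a set of hubs at pairwise distance at least three in $G$. For a large piece $C$, let $\partial C$ be the set of hubs at which it has a stub. For $w\in\partial C$, let $\phi_w$ be the product of the ratios of all stubs at $w$.

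Define $V(C)=\bigotimes_{w\in S}V_w$. Here $V_w$ is the line spanned by $(1,\phi_w)$ if $w\in\partial C$, and $V_w=\mathbb R^2$ otherwise. Twins have the same $\partial C$ and the same $V(C)$.

Let $\mathcal K$ be the set of large pieces $K$ that are split and have $|\partial K|\ge k-d$. Consider a large piece $C$ of an entry with nonzero count. Suppose that $|\partial C|\le k$ and that $C$ contains the hubs of $\beta(\partial C)$. We prove, by induction on the position of the entry, that
$$V(C)\subseteq\sum_{K\in\mathcal K}V(K). \tag{4}$$
By Lemma 5 we may assume that $C$ is split. We may also assume that $|\partial C|\le k-d-1$.

Both branches have nonzero count. For a clause split on $x\to x'$, a conflict would require a second directed path from $x$ to $x'$. Such a path would traverse a whole zigzag, which is impossible.

The zigzags also confine propagation. There is a hub $u$ such that, in both branches, all changes lie on links at $u$, and no other hub receives a value. Let $Y$ consist of $\partial C$, the hub $u$, and its neighbors in $G$. Then $|Y|\le k$.

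In each branch, the hubs of $\beta(Y)$ keep all their links and lie in one large piece. Call these pieces $C_0$ and $C_1$. We have $\partial C_i\subseteq Y$, and each component of $G-\partial C_i$ has all or none of its hubs in $C_i$. So the induction hypothesis applies to both pieces. It suffices to show that $V(C)\subseteq V(C_0)+V(C_1)$.

At most one hub $w\in S$ is $u$ or a neighbor of $u$. At every other hub of $S$, the factor stays the same or becomes $\mathbb R^2$. We are therefore done unless $w$ exists, lies in both pieces, and has its stubs changed in both.

In that case $w$ stays open, so only one link at $w$ is affected. The two branches leave different stubs on this link. For a variable split, the stubs have opposite signs. For a clause split, the branch that assigns $x$ and $x'$ leaves the shorter stub. By Lemma 2 the ratios differ. The two lines at $w$ thus span $\mathbb R^2$, which proves (4).

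**Part II: Dimensions.** Apply (4) to the whole graph, for which $V(C)$ is the entire space. Comparing dimensions gives
$$1\le\sum_{K\in\mathcal K}2^{-|S\cap\partial K|}. \tag{5}$$
The set $\mathcal K$ does not depend on $S$. Order the hubs at random, and let $S$ contain each hub that precedes all others within distance two of it.

A hub belongs to $S$ with probability at least $1/(d^2+1)$. These events are independent for hubs at pairwise distance at least five. Each $\partial K$ contains at least $(k-d)/(d^4+1)$ such hubs. Taking expectations in (5) gives
$$1\le|\mathcal K|\Big(1-\frac1{2(d^2+1)}\Big)^{(k-d)/(d^4+1)}.$$
The cost of the trace is at least $|\mathcal K|$. □

### Proof of Theorem 4

Let $N(a_1,\dots,a_i)$ count the solutions that extend an assignment to the first $i$ variables. View these numbers as a matrix with rows $(a_1,\dots,a_{i-1})$ and columns $a_i$. Its blocks have rank one, and its row sums are the counts $N(a_1,\dots,a_{i-1})$. Hence the quotient $N(a_1,\dots,a_i)/N(a_1,\dots,a_{i-1})$, when nonzero, depends only on $i$ and $a_i$.

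There are at most $n|D|$ such quotients, and each has numerator at most $|D|^n$. Every nonzero count is $N(\emptyset)$ times a product of these quotients. So the counts have only $O(n^2)$ prime factors in total.

Search depth first in the given order, and split a subproblem only if it is not free when it is called. Charge each split to a prime that made it not free. Once the call returns, that prime is known. The splits charged to one prime therefore lie on a single branch, and there are at most $n$ of them. □
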